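# Pareto-Optimal Linear Programming on Every 0/1-Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-Pareto is the problem of maximising a linear function over the Pareto-optimal points of a polytope. Van Rossum and Dollevoet proved that it is NP-complete. We strengthen this to a lower bound for each individual 0/1-polytope, which nearly matches the cost of listing its vertices. Under the non-uniform Exponential Time Hypothesis, Max-Pareto is polynomially solvable on a class of compactly described 0/1-polytopes if and only if its members have polynomially many vertices. Under the strong form of the hypothesis, enumeration even has the optimal exponent on the matching polytopes of complete bipartite graphs. The same lower bound holds for arbitrary polytopes once outside options are added.

## 1 Introduction

A planner who chooses among the solutions of a linear program often has to respect Pareto-optimality for a group of agents while pursuing an objective of her own. In allocation problems the feasible region is usually dictated by the application, and only the payoffs and the objective vary. It is therefore natural to ask which feasible regions make her task tractable.

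Optimisation over the Pareto-optimal set goes back to Philip (1972) and Benson (1984), and Fülöp (1993) relates it to bilevel programming. Van Rossum and Dollevoet (2025) call the problem Max-Pareto and prove NP-completeness on bipartite matching polytopes. They build on the hardness of Pareto-optimal house allocation, studied by Saban and Sethuraman (2015) and Biró and Gudmundsson (2021). Disser and Skutella (2019) show that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc, which is in effect a problem with two agents. Sugishita and Carvalho (2025) prove hardness of bilevel programs with one upper-level variable. Each of these reductions builds a feasible region to suit its purpose.

In this paper, the feasible region is prescribed. On a 0/1-polytope with $M$ vertices, Max-Pareto can be solved in time $M$, up to polynomial factors, by testing every vertex. Under non-uniform versions of the Exponential Time Hypothesis (ETH) and its strong form (SETH), we show that no such polytope admits a much better method.

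- On every 0/1-polytope, time $M^{\Omega(1/\log\log\log M)}$ is needed. The bound becomes $M^{\Omega(1)}$ if the polytope is down-closed or has large dimension. This determines exactly which compactly described classes are tractable.
- On down-closed 0/1-polytopes whose dimension grows faster than $\log M$, time $M^{1-o(1)}$ is needed. For matchings in $K_{p,p}$ this is $(p!)^{1-o(1)}$.
- On an arbitrary polytope, time $M^{1-o(1)}$ is needed after adding polynomially many outside options.

The factorial bound is out of reach for house allocation with strict preferences. There the Pareto-optimal matchings are the outcomes of serial dictatorships (Abdulkadiroğlu and Sönmez, 1998), so a dynamic program with $4^p$ states suffices.

Our statements are modelled on the classifications of Grohe (2007) and Marx (2010) for constraint satisfaction. We know of no earlier result of this kind for Max-Pareto. The reductions use many agents, and this is unavoidable: on the $k$-cube, $n$ agents can be handled in time $k^{O(n)}$ by enumerating a hyperplane arrangement. We do not know whether the triple logarithm or the outside options can be removed.

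Section 2 fixes notation. Section 3 shows how Pareto-optimality can simulate a circuit, given a device that we call a guard. Section 4 constructs guards in 0/1-polytopes, and Section 5 derives the lower bounds. Section 6 treats general polytopes.

## 2 Problem Description

An instance consists of a nonempty polytope $\mathcal X=\{x\in\mathbb R^k:Ax\le b\}$ with $m$ inequalities, a payoff matrix $U$ with one row per agent, an objective $c$ and a threshold $\tau$. All data are rational and written in binary. A point $x\in\mathcal X$ is *Pareto-optimal* if no $x'\in\mathcal X$ has $Ux'\ge Ux$ and $Ux'\ne Ux$. The question is whether some Pareto-optimal $x$ has $c^\top x\ge\tau$. We allow affine payoffs and objectives, since constants can be dropped or moved into $\tau$.

We write $\langle\mathcal X\rangle$ for the encoding length of $(A,b)$ and $M$ for the number of vertices. We put $H:=\log M$, with logarithms to base 2.

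A *0/1-polytope* has all its vertices in $\{0,1\}^k$. It is *down-closed* if $x\in\mathcal X$ and $0\le x'\le x$ imply $x'\in\mathcal X$. Projecting a 0/1-polytope onto a maximal set of affinely independent coordinates is an affine bijection, computable in polynomial time. We therefore assume that 0/1-polytopes are full-dimensional, so that $k=\dim\mathcal X$. A class of them is *compact* if $\langle\mathcal X\rangle$ is bounded by a polynomial in $k$.

Formulas are in conjunctive normal form. We denote the number of variables by $\nu$ and the *length*, the number of literal occurrences, by $\ell\ge\nu$.

**Definition 1.** A set of formulas *reduces to* $\mathcal X$ if a randomised polynomial-time algorithm, given $\mathcal X$, an advice string and a formula from the set, outputs an instance with feasible region $\mathcal X$ such that

1. an unsatisfiable formula always gives a no-instance;
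2. a satisfiable formula gives a yes-instance with probability at least $1/2$.

The advice depends only on $\mathcal X$ and has length polynomial in $\langle\mathcal X\rangle$.

In each statement below, one algorithm and one polynomial serve all polytopes concerned. Formulas with $O(\log\langle\mathcal X\rangle)$ variables always reduce to $\mathcal X$, because the algorithm can solve them. We call this the *trivial case*.

We use the hypotheses of Impagliazzo and Paturi (2001) in non-uniform form, stated for sparse formulas as the sparsification lemma permits (Impagliazzo, Paturi and Zane, 2001). Algorithms may be randomised and may take advice depending on the input length. The length of the advice counts towards the running time.

- **ETH.** For some $\delta>0$, no algorithm decides the formulas of length at most $\ell$ in time $2^{\delta\ell}$ for infinitely many $\ell$.
- **SETH.** For every $\gamma>0$ there is a $\Lambda$ such that no algorithm decides the formulas with $\nu$ variables and length at most $\Lambda\nu$ in time $2^{(1-\gamma)\nu}$ for infinitely many $\nu$.

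## 3 Structural Properties

We rely on two known facts; see Isermann (1974) and Lemmas 3 and 4 of van Rossum and Dollevoet (2025).

**Lemma 2.** *A point is Pareto-optimal if and only if it maximises $w^\top Ux$ over $\mathcal X$ for some strictly positive $w$. Moreover, Max-Pareto attains its optimum at a vertex.*

This gives the upper bound against which our results should be read. The enumeration is that of Bussieck and Lübbecke (1998).

**Proposition 3.** *On 0/1-polytopes, Max-Pareto is solvable in time $M$ times a polynomial in the input size.*

*Proof.* Fix the coordinates one at a time to 0 or 1, and prune empty faces by linear programming. Every nonempty face contains a vertex, so the search visits $O(kM)$ nodes. One more linear program per vertex tests Pareto-optimality. ∎

By Lemma 2, the planner may choose any positive combination of the payoffs. We want to impose linear equations on that choice. The next definition provides room for this: a violated equation will push the maximiser into a region where the objective is low.

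**Definition 4.** An *$(r,\varepsilon)$-guard* for $\mathcal X$ is a pair of affine maps $\varphi:\mathbb R^k\to\mathbb R^r$ and $g:\mathbb R^k\to\mathbb R$ such that

1. $\max_{x\in\mathcal X}\xi^\top\varphi(x)\ge\|\xi\|_\infty$ for all $\xi\in\mathbb R^r$;
2. $\|\varphi(x)\|_1\le\varepsilon g(x)$ for all $x\in\mathcal X$.

A vertex $v$ is *quiet* if $g(v)\le1/2$.

Let $x^0$ be a vertex of a 0/1-polytope, and let a set $I$ of coordinates be partitioned into nonempty *blocks* $B_1,\dots,B_d$. For a vertex $v$, put
$$D(v):=\{i\in I:v_i\ne x^0_i\}.$$
A subset of $I$ is *scattered* if it has at most one element in each block. Number the elements of $B_j$ from 1 to $|B_j|$. The *code* of a scattered set lists, for each $j$, the number of its element in $B_j$, or 0 if there is none, using $\lceil\log(|B_j|+1)\rceil$ bits.

Gates of circuits compute arbitrary Boolean functions of two arguments. We assume that no gate is constant. Constants can be propagated, and a circuit that becomes constant needs no reduction. The *unfolded size* of an input is 1, and that of a gate is 1 plus the unfolded sizes of its arguments.

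Simulating circuits by linear constraints is classical (Dobkin, Lipton and Reiss, 1979). In the next lemma, Pareto-optimality forces the inputs of such a simulation to be almost integral.

**Lemma 5.** *Let $\mathcal X$ be a 0/1-polytope with an $(r,\varepsilon)$-guard, a quiet vertex $x^0$, blocks as above and an integer $1\le t\le d$. Let $C$ be a circuit on codes with $\sigma\ge1$ gates, whose output has unfolded size $P$. Put $N:=|I|+\sigma$, and suppose that*
$$r\ge d+3\sigma+2,\qquad \varepsilon\le\frac1{2000N^2P}.$$
*Then an instance with feasible region $\mathcal X$ and the following properties can be computed in polynomial time.*

1. *It is a yes-instance if, for some quiet vertex $v$, the set $D(v)$ is scattered, has size $t$ and has a code accepted by $C$.*
2. *If it is a yes-instance, then $C$ is satisfiable.*

*Proof.* Replacing $x_i$ by $1-x_i$ where necessary, assume that $x^0$ vanishes on $I$.

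We first set up a system of equations in a nonnegative vector $z$. Its entries are a variable $y_i$ for each $i\in I$, four variables $\pi_{00},\pi_{01},\pi_{10},\pi_{11}$ for each gate, and $d+2$ slack variables. The *value* of an input bit is the sum of $y_i$ over those elements of its block whose number has that bit set. The *value* of a gate is the sum of $\pi_{ab}$ over the pairs $(a,b)$ on which it outputs 1. The equations are
$$\sum_{i\in B_j}y_i+\text{slack}=1\quad(j\le d),\qquad \sum_{i\in I}y_i+\text{slack}=t,\qquad \operatorname{val}(\text{output})-\text{slack}=\tfrac12,$$
together with, for each gate,
$$\sum_{a,b}\pi_{ab}=1,\qquad \pi_{10}+\pi_{11}=\operatorname{val}(\text{first argument}),\qquad \pi_{01}+\pi_{11}=\operatorname{val}(\text{second argument}).$$
There are at most $r$ equations. Let $\rho(z)\in\mathbb R^r$ be their vector of residuals, padded with zeros, and define
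$$f_z(x):=\sum_{i\in I}(y_i-1+\varepsilon)x_i+\frac1\varepsilon\rho(z)^\top\varphi(x).$$
This function is affine in $z$ for fixed $x$, and affine in $x$ for fixed $z$. The instance is as follows.

- *Payoffs:* there is one agent for each vertex $z$ of the simplex $\mathcal Z:=\{z\ge0:\mathbf 1^\top z\le2N\}$, with payoff $f_z$.
- *Objective:* $\sum_{i\in I}x_i-g(x)$.
- *Threshold:* $t-\frac12$.

By Lemma 2, a point is Pareto-optimal exactly when it maximises $f_z$ for some $z$ in the interior of $\mathcal Z$.

*Property 1.* Let $D:=D(v)$. For small $\theta>0$, put $y:=(1-\theta)\mathbf 1_D+\frac{\theta}{2N}\mathbf 1$. At each gate in turn, let $\pi$ be the product distribution with the required marginals. All values then lie strictly between 0 and 1, and the output value tends to 1 as $\theta\to0$. For small $\theta$ we obtain a strictly positive $z$ with $\rho(z)=0$. Its entries sum to at most $d+t+\sigma+\frac12<2N$, so $z$ is interior to $\mathcal Z$.

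For small $\theta$, the coefficient of $x_i$ in $f_z$ is positive on $D$, negative on $I\setminus D$ and zero elsewhere. Hence $v$ maximises $f_z$ and is Pareto-optimal. Since $v$ is quiet, it meets the threshold.

*Property 2.* By Lemma 2, some vertex $v$ meets the threshold and maximises $f_z$ for some $z\in\mathcal Z$. Put $D:=D(v)$. As $g\ge0$ on $\mathcal X$, we have $|D|\ge t$ and $g(v)\le N$. Thus $\|\varphi(v)\|_1$ and $\|\varphi(x^0)\|_1$ are at most $\varepsilon N\le\frac12$.

The first sum in $f_z$ has absolute value at most $3N$ on $\mathcal X$. With $S:=\|\rho(z)\|_\infty/\varepsilon$, the first guard condition gives
$$S-3N\le\max_{x\in\mathcal X}f_z(x)=f_z(v)\le3N+S/2.$$
So $S\le12N$, and every equation holds up to an error of $12N\varepsilon$.

Next, $f_z(v)\ge f_z(x^0)$ yields
$$\sum_{i\in D}(1-y_i)\le N\varepsilon+2S\varepsilon N\le25N^2\varepsilon.$$
The block equations give $y_i\le1+12N\varepsilon$, so $\sum_{i\in D}|1-y_i|\le49N^2\varepsilon$. The equation for the total and $|D|\ge t$ give $\sum_{i\in I\setminus D}y_i\le37N^2\varepsilon$. With $\beta:=100N^2\varepsilon$, we conclude that $\|y-\mathbf 1_D\|_1\le\beta$ and $\|\rho(z)\|_\infty\le\beta$. In particular, $D$ is scattered, and each input value is within $\beta$ of the corresponding bit of its code.

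Now evaluate $C$ on that code. Consider a gate whose arguments evaluate to $(a,b)$, and whose argument values have errors $e_1$ and $e_2$. By its three equations, $\pi$ has mass at most $(e_1+2\beta)+(e_2+2\beta)$ outside $(a,b)$. Its own value therefore has error at most $e_1+e_2+5\beta$. By induction, the output has error at most $5\beta P$. The output value is at least $\frac12-\beta>5\beta P$, so $C$ accepts. ∎

## 4 Guards in 0/1-Polytopes

Lemma 5 calls for a guard of high order with many quiet vertices. Section 4.1 obtains guards from faces. Section 4.2 obtains them from the shape of a polytope with few vertices and few facets.

### 4.1 Guards from Faces

**Lemma 6.** *Let $F$ be a face of a 0/1-polytope obtained by fixing $r+1$ coordinates to 0 or 1. For every rational $\varepsilon>0$, one can compute in polynomial time an $(r,\varepsilon)$-guard for which all vertices of $F$ are quiet.*

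*Proof.* After renaming and reflecting coordinates, $F=\{x\in\mathcal X:x_1=\dots=x_{r+1}=0\}$. Since $\mathcal X$ is full-dimensional, linear programming finds a point $a$ and a number $\theta>0$ with $a\pm\theta e_j\in\mathcal X$ for all $j$. Note that $\theta\le a_j\le1$. Put
$$\varphi_j(x):=\frac1\theta\Big(\frac{x_j}{a_j}-\frac{x_{r+1}}{a_{r+1}}\Big)\quad(j\le r),\qquad g(x):=\frac{r}{\varepsilon\theta^2}\sum_{j\le r+1}x_j.$$
The first guard condition follows from $\varphi(a\pm\theta e_j)=\pm e_j/a_j$. The second follows from the triangle inequality. Finally, $g$ vanishes on $F$. ∎

**Example 7.** Take a formula of length $\ell$ and a cube whose dimension is a large constant multiple of $\ell$. Use one block of size two per variable, set $t=\nu$, and fix all other coordinates to zero. Let $C$ evaluate the formula on the first code bit of each block. Lemmas 5 and 6 give a deterministic reduction without advice. A cube is the matching polytope of a set of disjoint edges, so we recover the NP-hardness proved by van Rossum and Dollevoet (2025). This special case is a close relative of the maximum feasible subsystem problem (Amaldi and Kann, 1995).

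In a general polytope, we do not control which codes occur. We hash them onto assignments, as in the protocol of Goldwasser and Sipser (1986). Let $\mathcal W$ be a set of strings and let $h$ be drawn from a pairwise independent family with range $\{0,1\}^\nu$. By Chebyshev's inequality,
$$|\mathcal W|\ge2^{\nu+1}\quad\Longrightarrow\quad\Pr[a\in h(\mathcal W)]\ge\tfrac12\ \text{ for every }a\in\{0,1\}^\nu.\tag{1}$$
Random affine maps over $\mathbb F_2$ form such a family. Ishai, Kushilevitz, Ostrovsky and Sahai (2008) construct an explicit such family on $L$-bit strings, for $\nu\le L$, whose members have circuits of size $O(L)$.

We choose the blocks by colour-coding (Alon, Yuster and Zwick, 1995).

**Lemma 8.** *There is an absolute constant $\kappa$ with the following property. Let $F$ be a face of a 0/1-polytope $\mathcal X$ obtained by fixing $r$ coordinates. Let $x^0$ be a vertex of $F$ and $I$ a set of coordinates. Let $\mathcal D$ be a family of sets of size $t\ge1$, each equal to $D(v)$ for a vertex $v$ of $F$. For an integer $d\ge2t$, put $L:=d\,(1+\log(1+|I|/d))$. Then the formulas with*
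$$\nu\le\log|\mathcal D|-t^2/d-1\qquad\text{and}\qquad\kappa(L+\ell)\le r$$
*reduce to $\mathcal X$.*

*Proof.* Assign the elements of $I$ independently and uniformly to $d$ blocks. A set of size $t$ is scattered with probability $\prod_{j<t}(1-j/d)\ge2^{-t^2/d}$, where we use $1-x\ge4^{-x}$ on $[0,\frac12]$. Hence some partition scatters at least $2^{-t^2/d}|\mathcal D|$ members of $\mathcal D$. Discard its empty blocks, and store it in the advice with $F$, $x^0$ and $t$. By concavity of the logarithm, codes have at most $L$ bits.

Let $C$ apply a random hash function of linear size and then evaluate the formula. It has $\sigma=O(L+\ell)$ gates. Its unfolded size is below $2^{\sigma+1}$, so the $\varepsilon$ required by Lemma 5 has polynomial length. For large $\kappa$, Lemma 6 supplies the required guard.

If the formula is unsatisfiable, then so is $C$. Otherwise, by (1), $C$ accepts the code of a scattered member of $\mathcal D$ with probability at least $\frac12$. Lemma 5 completes the proof. ∎

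Our first application concerns vertices that are told apart by few coordinates.

**Lemma 9.** *Let $E\ge1$ and $K\ge2$. If the vertices of a 0/1-polytope $\mathcal X$ have at least $2^E$ distinct restrictions to some set of at most $KE$ coordinates, then the formulas up to length $\Omega(E/\log K)$ reduce to $\mathcal X$.*

*Proof.* Let $S$ be a largest subset of these coordinates on which all 0/1-patterns occur. The lemma of Sauer (1972) and Shelah (1972) gives $2^E\le(eKE/|S|)^{|S|}$. Thus $x:=E/|S|$ satisfies $x\le\log(eKx)$, and $|S|=\Omega(E/\log K)$.

Put $t:=\lfloor|S|/(16+10\kappa)\rfloor$. Outside the trivial case, $t\ge1$. Choose $I\subseteq S$ of size $16t$, fix the coordinates in $S\setminus I$ to zero, and let $x^0$ vanish on $S$. Let $\mathcal D$ consist of all $t$-subsets of $I$, so that $\log|\mathcal D|\ge4t$. With $d=2t$ we have $L\le9t$ and $r\ge10\kappa t$. Lemma 8 covers all formulas of length at most $t$. ∎

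If no small set of coordinates distinguishes many vertices, we look for a face in which the vertices are sparse. The idea that conditioning on some coordinates makes the others predictable is familiar from correlation rounding (Raghavendra and Tan, 2012).

**Lemma 10.** *Let $V$ be a set of $2^{H'}$ vertices of a 0/1-polytope $\mathcal X$ of sufficiently large dimension $k$. Let $1/k<\eta_0\le(\log k)^{-8}$, and let $q$ be the least integer with $\eta_0^{(5/4)^q}\le1/k$. Then at least one of the following holds.*

1. *The vertices in $V$ have at least $2^{H'/2}$ distinct restrictions to some set of at most $H'/\eta_0$ coordinates.*
2. *The formulas up to length $\Omega(H'/q)$ reduce to $\mathcal X$.*

*Proof.* Note that $1\le q=O(\log\log k)$. Outside the trivial case, $H'/q\ge100\log(k+1)$.

Let $Z$ be uniform on $V$, and write $\operatorname{Ent}$ for Shannon entropy. Order the coordinates greedily, each time taking one of largest conditional entropy given its predecessors. The numbers $h_i:=\operatorname{Ent}(Z_i\mid Z_{<i})$ are then non-increasing, at most 1, and sum to $H'$.

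If the terms with $h_i>\eta_0$ sum to at least $H'/2$, their coordinates satisfy the first alternative. Suppose they do not. The terms with $h_i\le1/k$ sum to at most 1. Hence, for some $\eta\le\eta_0$, the consecutive terms with $\eta^{5/4}<h_i\le\eta$ have a sum $E\ge H'/(3q)$.

Let $r$ be the first index at which these terms add up to at least $E/2$, and let $I$ be the set of their remaining indices. Then
$$r\ge\frac E{2\eta},\qquad |I|\le E\eta^{-5/4},\qquad \operatorname{Ent}(Z_I\mid Z_{\le r})\ge\frac E2-1\ge\frac E3.$$

Let $Z'$ be a conditionally independent copy of $Z$ given $Z_{\le r}$, and put $D:=\{i\in I:Z_i\ne Z_i'\}$. A bit with mean $p$ has entropy at least $2p(1-p)$. By the greedy choice, each $i\in I$ therefore satisfies
$$\Pr[i\in D]\le\operatorname{Ent}(Z_i\mid Z_{\le r})\le h_{r+1}\le\eta.$$
With $T:=6H'\eta^{-1/4}$, Markov's inequality gives $\Pr[|D|>T]\le E/(6H')$. On the other hand,
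$$\operatorname{Ent}(D\mid Z',|D|)\ge\operatorname{Ent}(Z_I\mid Z_{\le r})-\log(k+1)\ge\frac{7E}{24}.$$
Given any outcome of $(Z',|D|)$, the entropy of $D$ is at most $H'$. The outcomes with $|D|>T$ thus contribute at most $E/6$. So for some $x^0\in V$ and $1\le t\le T$, the set $D$ takes at least $2^{E/8}$ values given $Z'=x^0$ and $|D|=t$.

Apply Lemma 8 to these values, to the face on which the first $r$ coordinates agree with $x^0$, and to $d:=\lceil16T^2/E\rceil\ge2t$. We have $t^2/d\le E/16$ and
$$L=O(d\log k)=O\big(E\eta^{-1/2}\log^3k\big),\qquad r\ge\frac E{2\eta}\ge\frac12E\eta^{-1/2}\log^4k.$$
For large $k$, all formulas of length at most $E/32$ reduce to $\mathcal X$. ∎

### 4.2 Guards from Asymmetry

The two alternatives of Lemma 10 pull in opposite directions. A constant $q$ requires $\eta_0=k^{-\Omega(1)}$, and then Lemma 9 loses a factor $\log k$. To avoid this loss, we construct a guard that keeps half of all vertices quiet.

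The starting point is that a high-dimensional polytope with few vertices and few facets is far from centrally symmetric. This principle is due to Figiel, Lindenstrauss and Milman (1977). We prove the version we need by Maurey's sampling argument (Pisier, 1981).

**Lemma 11.** *Let $\mathcal Y$ be a polytope with at most $2^{H'}$ vertices, described within its affine hull by affine inequalities $s_1,\dots,s_m\ge0$. Suppose that all $s_i$ equal 1 at some point $a\in\mathcal Y$, and that all $s_i$ are at most $\alpha$ on $\mathcal Y$. Then*
$$\dim\mathcal Y\le H'\lceil2\alpha^2\ln(4m)\rceil.$$

*Proof.* Since $\mathcal Y$ is bounded, $\|u\|:=\max_i|s_i(a+u)-1|$ is a norm on its direction space. The unit ball around $a$ lies in $\mathcal Y$.

Every point of $\mathcal Y$ is the mean of a distribution on vertices. By Hoeffding's inequality and a union bound over $i$, the average of $q:=\lceil2\alpha^2\ln(4m)\rceil$ samples lies within distance $\frac12$ of that point with positive probability. Hence at most $2^{H'q}$ balls of radius $\frac12$ cover the unit ball. Comparing volumes gives $2^{\dim\mathcal Y}\le2^{H'q}$. ∎

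**Lemma 12.** *Let $R$ be a sufficiently large integer. A 0/1-polytope with $\log M\le R$, $\log m\le R$ and $k\ge R^{17}$ has an $(R,1/R)$-guard of polynomial encoding length for which at least half of the vertices are quiet.*

*Proof.* Let $a$ be the average of the vertices. Discard the zero rows of $A$, and scale the slack functions $s_i$ of the other inequalities so that $s_i(a)=1$. Then $0\le s_i\le M$ on $\mathcal X$. Put $p:=2R^2$ and $\alpha:=100R^6$.

We choose indices $i_1,\dots,i_p$ and points $x^1,\dots,x^p$ one after another. After $j<p$ steps, consider the section
$$\mathcal Y:=\{x\in\mathcal X:s_{i_1}(x)=\dots=s_{i_j}(x)=1\}.$$
It contains the interior point $a$, so its dimension is at least $k-p$. Each of its vertices is the only point of $\mathcal Y$ in some face of $\mathcal X$ of dimension at most $j$. Such a face is determined by at most $j+1$ of its vertices, so $\mathcal Y$ has at most $2^{pR}$ vertices. If all slacks were at most $\alpha+1$ on $\mathcal Y$, Lemma 11 would give $k-p=O(R^{16})$, which is false. We can therefore pick $x^{j+1}\in\mathcal Y$ and $i_{j+1}$ with $s_{i_{j+1}}(x^{j+1})>\alpha+1$.

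Write $s(x):=(s_{i_1}(x),\dots,s_{i_p}(x))^\top$, and let $T$ be the matrix with columns $s(x^j)-\mathbf 1$. It is triangular, its determinant is at least $\alpha^p$, and its singular values are at most $pM$. If at most $R$ singular values were $\alpha/2$ or larger, we would have $\alpha^p\le(pM)^R(\alpha/2)^p$. This implies $2^R\le2R^2$, which is false. So at least $R+1$ singular values are $\alpha/2$ or larger.

It follows that there is an $R$-dimensional subspace $\mathcal E\subseteq\mathbb R^p$ on which $\|T^\top e\|_2\ge\frac\alpha2\|e\|_2$ and $\mathbf 1^\top T^\top e=0$. A vector in $\mathbb R^p$ with zero sum has an entry of at least $1/(2p)$ times its Euclidean norm. Hence
$$\max_{x\in\mathcal X}e^\top s(x)\ge\Big(\frac\alpha{4p}-p\Big)\|e\|_2\qquad(e\in\mathcal E).$$

Take a matrix whose columns form an orthonormal basis of $\mathcal E$. Round its entries towards zero to multiples of $1/(pRM)$, and call the result $Q$. Rounding changes $\xi^\top Q^\top s(x)$ by at most $\|\xi\|_\infty$ on $\mathcal X$. Define
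$$\varphi(x):=\frac{Q^\top s(x)}{4pR^2},\qquad g(x):=\frac{\mathbf 1^\top s(x)}{4p}.$$
The first guard condition holds because $\alpha/(4p)-p-1\ge4pR^2$. The second holds because $\|Q^\top s(x)\|_1\le R\,\mathbf 1^\top s(x)$. The average of $g$ over the vertices is $\frac14$, so at least half of them are quiet. All coefficients have polynomial length, as $\log M\le k$. ∎

## 5 Complexity

We can now state the main result. It says that a 0/1-polytope with $M$ vertices accommodates satisfiability with nearly $\log M$ variables. The constants hidden in $\Omega(\cdot)$ are absolute, and $M$ is taken to be large.

**Theorem 13.** *Let $\mathcal X$ be a 0/1-polytope of dimension $k$ with $M=2^H$ vertices.*

1. *The formulas up to length $\Omega(H/\log\log H)$ reduce to $\mathcal X$.*
2. *If $k\ge H^{200}$, or if $\mathcal X$ is down-closed, then the formulas up to length $\Omega(H)$ reduce to $\mathcal X$.*
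3. *For all $\gamma\in(0,1)$ and $\Lambda\ge1$ there is a constant $K$ with the following property. If $\mathcal X$ is down-closed and $k\ge KH$, then the formulas with $\nu\le(1-\gamma)H$ and $\ell\le\Lambda H$ reduce to $\mathcal X$.*

*Proof.* Outside the trivial case, $H$ and $k\ge H$ exceed any given constant. We prove the parts in reverse order.

*Part 3.* Take $K\ge2$. Since $\mathcal X$ is down-closed, every vertex has at most $H\le k/2$ nonzero entries. Fix a uniformly random set of $r:=\lfloor\gamma k/8\rfloor$ coordinates to zero. Each vertex survives with probability at least $(1-\gamma/4)^H\ge2^{-\gamma H/2}$. So for some choice, the resulting face contains at least $2^{(1-\gamma/2)H}/(H+1)$ vertices with a common number $t\le H$ of ones.

Apply Lemma 8 with $x^0=0$, with all coordinates as $I$, and with $d:=\lceil4H/\gamma\rceil$. It admits
$$(1-3\gamma/4)H-\log(H+1)-1\ge(1-\gamma)H$$
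variables. Moreover, $L\le(5H/\gamma)(1+\log(1+k/H))$. Hence $\kappa(L+\Lambda H)\le r$ once $k/H$ exceeds a suitable constant $K$.

*Part 2, down-closed polytopes.* Use part 3 with $\gamma=\frac12$ and $\Lambda=1$. If $k<KH$, use Lemma 9 instead.

*Part 2, large dimension.* Outside the trivial case, $H\ge\log m$ and $H\ge4\log(k+1)+8$. Put $R:=\lfloor k^{1/17}\rfloor\ge H$, and take the guard of Lemma 12. Apply Lemma 10 to its quiet vertices, with $\eta_0:=k^{-1/200}$. Then $H-1\le H'\le H$ and $q$ is constant, so the second alternative gives the claim.

In the first alternative, the quiet vertices have at least $2^{(H-1)/2}$ restrictions to a set $I$ with $|I|\le k^{1/100}$. Choose any quiet vertex $x^0$, and make each element of $I$ a block, so that all subsets are scattered. For some $t\ge1$, the quiet vertices give at least
$$2^{(H-1)/2}/(k+1)\ge2^{H/4+1}$$
distinct sets $D(v)$ of size $t$. The advice consists of the guard, $I$, $x^0$ and $t$.

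Given a formula of length $\ell\le H/4$, let $C$ apply a random affine map over $\mathbb F_2$ and evaluate the formula on the result. Compute each hash bit by its own chain of gates. Then $\sigma$, $P$ and $N$ are all $O(\ell|I|)=O(k^{3/200})$. As $9/200<1/17$, both $2000N^2P$ and $|I|+3\sigma+2$ are at most $R$ for large $k$. Lemma 5 and (1) give the reduction.

*Part 1.* By part 2, we may assume that $k<H^{200}$. Apply Lemma 10 to all vertices, with $\eta_0:=(\log k)^{-8}$. In the first alternative, continue with Lemma 9. Either way, we reach length $\Omega(H/\log\log k)=\Omega(H/\log\log H)$. ∎

To express this in running times, let $\mathcal C$ be a class of 0/1-polytopes. We say that an algorithm has *cost* $T\ge1$ on $\mathcal C$ if it solves every instance with feasible region $\mathcal X\in\mathcal C$ in time $T(\mathcal X)$ times a fixed polynomial in the input size. Proposition 3 achieves cost $M$.

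**Corollary 14.** *Assume ETH. There is an absolute constant $\delta'>0$ such that every algorithm of cost $T$ on $\mathcal C$ satisfies*
$$T(\mathcal X)\ge M^{\delta'/\log\log\log M}\big/\langle\mathcal X\rangle^{O(1)}$$
*for all $\mathcal X\in\mathcal C$ with sufficiently many vertices. If $\mathcal X$ is down-closed or $k\ge H^{200}$, the exponent improves to $\delta'$.*

*Proof.* Take $\mathcal X$ and its advice string as advice for satisfiability. Running the reduction and the algorithm twice decides all formulas covered by Theorem 13, with error at most $\frac14$, in time $T(\mathcal X)\langle\mathcal X\rangle^{O(1)}$. Now apply ETH. ∎

The same argument needs only NP $\not\subseteq$ P/poly when vertices are plentiful. Suppose that, for every $\ell$, a class contains a 0/1-polytope of encoding length $\ell^{O(1)}$ with at least $2^\ell$ vertices. Then a polynomial algorithm for that class would put NP in P/poly.

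Under ETH, the boundary of tractability is exact.

**Theorem 15.** *Assume ETH, and let $\mathcal C$ be a class of 0/1-polytopes that is compact or consists of down-closed polytopes. Then Max-Pareto is solvable in polynomial time on $\mathcal C$ if and only if $M$ is bounded by a polynomial in $\langle\mathcal X\rangle$ on $\mathcal C$.*

*Proof.* Sufficiency is Proposition 3. For necessity, apply Corollary 14 with $T=1$. If $\mathcal X$ is down-closed or $k\ge H^{200}$, it gives $M\le\langle\mathcal X\rangle^{O(1)}$. Otherwise $\mathcal C$ is compact and $k<H^{200}$, so
$$H/\log\log H=O(\log\langle\mathcal X\rangle)=O(\log H).$$
In this case $H$ is bounded. ∎

Finally, we return to bipartite matchings.

**Corollary 16.** *Assume SETH. For no $\gamma>0$ can Max-Pareto be solved on the matching polytopes of $K_{p,p}$ in time $(p!)^{1-\gamma}$ times a polynomial in the input size.*

*Proof.* These polytopes are down-closed, have dimension $p^2$, and satisfy $p!\le M\le(p+1)^p$. Hence $k/H\to\infty$ and $\langle\mathcal X\rangle=2^{o(H)}$. For every $\Lambda$ and all large $p$, Theorem 13 covers the formulas with $\nu=\lfloor(1-\gamma/2)H\rfloor$ variables and length at most $\Lambda\nu$. The assumed algorithm would decide them in time $2^{(1-\gamma+o(1))H}\le2^{(1-\gamma/2)\nu}$. ∎

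## 6 General Polytopes

Lemma 5 uses integrality of the vertices. We can do without it if the planner may also randomise over a list of pure alternatives. For any polytope $\mathcal X$, define its extension by $r$ *outside options* as
$$\mathcal X^{(r)}:=\{(x,\lambda):\lambda\in\mathbb R^r_+,\ \mathbf 1^\top\lambda\le1,\ Ax\le(1-\mathbf 1^\top\lambda)b\}.$$
Its vertices are the points $(v,0)$, for the vertices $v$ of $\mathcal X$, and the $r$ options $(0,e_j)$. The *incidence vector* of $v$ records which of the $m$ inequalities are tight at $v$.

**Theorem 17.** *Given a polytope $\mathcal X$ and a circuit $C$ with $m$ inputs, one can compute in deterministic polynomial time a number $r$ and payoffs on $\mathcal X^{(r)}$ with the following property. A vertex $(v,0)$ is Pareto-optimal if and only if $C$ accepts the incidence vector of $v$.*

*Proof.* Put $s(x):=b-Ax$. Write the negation of $C$ with AND and OR gates over the literals "$i$ is tight" and "$i$ is not tight". Give each literal and each gate a variable $\zeta\ge0$, constrained as follows.

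- *Literal "$i$ is not tight":* $\zeta\le s_i(x)$.
- *Literal "$i$ is tight":* $0\le\zeta b-Ay\le s(x)$ and $(\zeta b-Ay)_i\le0$, for a new free vector $y$.
- *AND gate:* $\zeta$ is at most each of the variables of its two arguments.
- *OR gate:* $\zeta$ is at most their sum.

Let $x=v$ be a vertex. If the variable of "$i$ is tight" is positive, then $y/\zeta$ lies in $\mathcal X$ and is tight wherever $v$ is. Thus $y/\zeta=v$, and the literal is true. Conversely, a true literal of this type admits $\zeta=1$ and $y=v$. The literals of the other type can clearly be positive exactly when they are true. By induction over the gates, the output variable can be positive exactly when $C$ rejects $v$.

After splitting the free variables, the system reads $Qz\le q(x)$, $z\ge0$. Each entry of $q(x)$ is zero or a slack, so $q\ge0$ on $\mathcal X$. Put $\Gamma:=1+\max_{x\in\mathcal X}\mathbf 1^\top q(x)$.

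Append an identity matrix to $Q$. Create one option for each column of the result, and one null option. Let $\Pi$ be the affine map that sends $(x,0)$ to $q(x)$, each column's option to $\Gamma$ times that column, and the null option to 0. For each entry of $\Pi$, introduce two agents with payoffs $\Pi_i$ and $-\Pi_i$. A last agent receives the probability $\lambda_{\rm out}$ of the option belonging to the output variable. A point then dominates $(v,0)$ exactly when it has $\Pi=q(v)$ and $\lambda_{\rm out}>0$.

Suppose such a point exists. Let $z$ be $\Gamma$ times its probabilities on the columns of $Q$. All other contributions to $\Pi$ are nonnegative, so $Qz\le q(v)$. The output variable is positive, and hence $C$ rejects $v$.

Conversely, suppose that $C$ rejects $v$, and take a solution $z$ with positive output. It remains a solution when scaled down, so we may assume that $\mathbf 1^\top z+\mathbf 1^\top(q(v)-Qz)\le\Gamma$. Give the column options the probabilities $(z,\,q(v)-Qz)/\Gamma$, and give the rest to the null option. This point dominates $(v,0)$. ∎

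**Corollary 18.** *Assume SETH, and let $\mathcal C$ be any class of polytopes. Suppose that an algorithm solves Max-Pareto on $\mathcal X^{(r)}$, for all $\mathcal X\in\mathcal C$ and all $r$, in time $T(\mathcal X)\ge1$ times a fixed polynomial in the input size. Then, for every $\gamma>0$,*
$$T(\mathcal X)\ge M^{1-\gamma}\big/\langle\mathcal X\rangle^{O(1)}$$
*for all $\mathcal X\in\mathcal C$ with sufficiently many vertices.*

*Proof.* Take a formula with $\nu=\lfloor H\rfloor-1$ variables and length $O(\nu)$, and note that $H\le m$. Let $C$ evaluate the formula on a random affine hash of the incidence vector. Apply Theorem 17, and use the objective $1-\mathbf 1^\top\lambda$ with threshold 1.

By Lemma 2, this is a yes-instance exactly when $C$ accepts some vertex. Distinct vertices have distinct incidence vectors. So by (1), this happens with probability at least $\frac12$ if the formula is satisfiable, and it never happens otherwise. We can thus decide the formula in time $T(\mathcal X)\langle\mathcal X\rangle^{O(1)}$, and SETH gives the bound. ∎
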